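# Subquadratic Approximate Clustering in High Dimensional Spaces by Random Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borodin, Ostrovsky and Rabani proved that agglomerative clustering, sparse partitions and minimum spanning trees of $n$ points in $\mathbb{R}^d$ can be approximated to within $1+\epsilon$ in time $\tilde O(d^2n^{2-\gamma})$, where $\gamma>0$ depends only on $\epsilon$. We give a short, self-contained proof of this theorem. It uses no nearest neighbor data structure, no hashing and no dimension reduction. We draw random subsets in which near points tend to appear together, and run breadth first search through them by brute force. The subsets are analyzed by one trigonometric identity and the mean of the cosine of a Gaussian. For each fixed $0<\epsilon\le1$, the algorithms are correct with high probability and take expected time $O(dn^{2-\epsilon/50}\log^2n)$ in the unit cost real number model.

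## 1 Introduction

Many clustering rules are defined on the complete graph of the data, with distances as edge lengths. Writing this graph down takes quadratic time, and the classical geometric shortcuts lose their advantage as the dimension grows. Borodin, Ostrovsky and Rabani [7] showed that approximation avoids the quadratic cost in every dimension, for three rules.

The first is *agglomerative clustering*, whose clusters are the connected components of the graph of pairs within a given distance. The second is the *sparse partition* of Awerbuch and Peleg [3], which covers every small ball by a cluster of small diameter, using a few classes of well separated clusters. The third is *MST-clustering*, which removes the long edges of a minimum spanning tree.

The algorithms of [7] take time $\tilde O(d^2n^{2-\gamma})$ with $\gamma=\Omega(\epsilon^2)$. We reprove all three results, with $d$ in place of $d^2$ and with $\gamma=\Omega(\epsilon)$. For Euclidean distances and fixed $0<\epsilon\le1$, our algorithms fail with probability $O(n^{-2})$ and have these expected running times:

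- $O(dn^{2-\epsilon/10}\log n)$ for $(1+\epsilon)$-approximate agglomerative clustering (Theorem 5);
- $O(dn^{1.9}\log^2 n)$ for sparse partitions (Theorem 8);
- $O(dn^{2-\epsilon/50}\log^2 n)$ for a $(1+\epsilon)$-approximate minimum spanning tree (Theorem 10).

The idea is as follows. If we discard each point independently with probability $1/2$, every pair survives with probability $1/4$, and sampling gains nothing over brute force. We instead let the chance of keeping a point vary along a random cosine wave. Then a near pair survives with probability at least $1/3$, and a far pair with probability at most $\frac13(1-\epsilon/8)$. After $k$ such thinnings, about $3^k\log n$ independent samples catch every near pair, while a far pair is caught only about $(1-\epsilon/8)^k\log n$ times. Taking $3^k<n^{0.9}$ leaves enough time to test every point for membership in every sample.

The proof in [7] rests on the search structure of Kushilevitz, Ostrovsky and Rabani [12]. Har-Peled, Indyk and Motwani [10] obtain approximate minimum spanning trees from locality-sensitive hashing. The simplest earlier argument that we know for components and spanning trees, and the closest to ours, is that of Bathie and Lagarde [5]. They run breadth first search inside hash buckets, charge each wasted comparison to a far pair, and apply Kruskal's algorithm to the edges found at a sequence of scales. We use the same charging and the same passage to spanning trees, and claim neither as new. They do not consider sparse partitions. Known routes to such decompositions, for example through spanners, are discussed in [11].

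What we simplify is the geometric step, which [5] imports from Andoni and Indyk [2]. One could substitute the lighter hash family of Datar, Immorlica, Indyk and Mirrokni [9], but would still have to estimate its collision integral, compare the resulting exponents, and group the points by hash value. Here the whole step is Lemma 1, an exact formula with a three line proof. One search procedure then serves all three problems. The price is in the exponent: hashing [5] gives a better constant in $\gamma$, and algebraic methods [1] give a better dependence on $\epsilon$.

The cosine wave is a random Fourier feature of Rahimi and Recht [15]. Raginsky and Lazebnik [14] round this feature to a bit, using a random threshold shared by all points. We give each point its own coin, which makes the joint probability a simple product. Our thinning is a locality-sensitive filter in the sense of Becker, Ducas, Gama and Laarhoven [6]. Christiani [8] has used Fourier features in that setting, to map the data to a sphere on which Gaussian filters are then applied. Growing clusters to geometrically distributed radii goes back to Linial and Saks [13] and Bartal [4], and is also the approach of [7].

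## 2 Preliminaries

Let $P\subseteq\mathbb{R}^d$ be a set of $n\ge2$ points, and let $\|\cdot\|$ be the Euclidean norm. Fix $\Delta>0$ and $0<\epsilon\le1$. A pair of distinct points $x,y$ is *near* if $\|x-y\|\le\Delta$, and *far* if $\|x-y\|>(1+\epsilon)\Delta$. We charge unit time for an arithmetic operation on reals, for evaluating an elementary function, and for drawing a uniform or Gaussian number.

To *thin* a set of points, draw $g\in\mathbb{R}^d$ with independent centered Gaussian coordinates of variance $\sigma^2=2\ln(3/2)/\Delta^2$, and independently draw $\theta$ uniformly from $[0,2\pi)$. Then keep each point $x$, using its own coin, with probability
$$w(x)=\frac{1+\cos(\langle g,x\rangle+\theta)}{2}.$$

**Lemma 1.** Two distinct points $x,y$ both survive a thinning with probability
$$\frac14+\frac18\left(\frac23\right)^{\|x-y\|^2/\Delta^2}.$$
This is at least $\frac13$ for a near pair, and at most $\frac13(1-\frac\epsilon8)$ for a far pair.

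**Proof.** Expand $w(x)w(y)$ using $2\cos a\cos b=\cos(a-b)+\cos(a+b)$. Every cosine whose argument involves $\theta$ has mean zero, so
$$\mathrm{E}[w(x)w(y)]=\tfrac14+\tfrac18\,\mathrm{E}\cos\langle g,x-y\rangle .$$
A centered Gaussian $Z$ of variance $s^2$ has $\mathrm{E}\cos Z=e^{-s^2/2}$. Taking $s=\sigma\|x-y\|$ gives the formula.

For a near pair the value is at least $\frac14+\frac1{12}=\frac13$. For a far pair the exponent exceeds $1+2\epsilon$. Since $(4/9)^\epsilon\le2^{-\epsilon}\le1-\epsilon/2$ by convexity, the value is at most $\frac14+\frac1{12}(1-\frac\epsilon2)=\frac13(1-\frac\epsilon8)$. ■

Set $k=\lceil\frac45\ln n\rceil$ and $L=\lceil4\cdot3^k\ln n\rceil$. A *sample* is what remains of $P$ after $k$ independent thinnings. Draw independent samples $S_1,\dots,S_L$. Let $W$ be the number of triples $(j,x,y)$ such that $x,y$ is a far pair in $S_j$.

**Lemma 2.**

1. $kL=O(n^{0.9})$, and drawing the samples takes time $O(dn^{1.9})$.
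2. A given near pair lies together in some sample with probability at least $1-n^{-4}$.
3. $\mathrm{E}[W]=O(n^{2-\epsilon/10}\log n)$.

**Proof.** Since $\frac45\ln3<0.88$, we have $3^k\le3n^{0.88}$. Each of the $kL$ thinnings takes time $O(dn)$, which proves (1). By Lemma 1, a near pair is missed by every sample with probability at most $(1-3^{-k})^L\le n^{-4}$, which proves (2). For (3), Lemma 1 gives
$$\mathrm{E}[W]\le n^2L\,3^{-k}e^{-\epsilon k/8}\le(4\ln n+1)\,n^{2-\epsilon/10}.\qquad■$$

## 3 Agglomerative Clustering

Call a graph on $P$ *admissible* if every near pair is an edge and no far pair is an edge. The approximate agglomerative clustering problem of [7] is to output the connected components of some admissible graph.

**The algorithm.** Draw the samples. Let $G$ be the graph on $P$ in which two points are adjacent if they lie in a common sample and are not far. This graph may be dense, so we search it without constructing it.

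Each point is FREE or USED. A *phase* first marks all points FREE. Then, as long as some point $v$ is FREE, it calls the procedure GROW$(v,R)$ of Figure 1, with a radius $R\in\{0,1,\dots,\infty\}$ that may change from call to call. For agglomerative clustering we run one phase, with $R=\infty$ throughout.

```
GROW(v, R):
    Mark v USED;  depth(v) ← 0;  Q ← (v);  C ← ∅;
    While the queue Q is not empty:
        Remove the first point x from Q;
        If depth(x) < R:
            Add x to C;
            For each sample S containing x, and each FREE y in S:
                If ‖x − y‖ ≤ (1+ε)Δ:
                    Mark y USED;  append y to Q;
                    parent(y) ← x;  depth(y) ← depth(x) + 1;
    Output the cluster C.
```

Figure 1: Growing one cluster.

**Correctness.**

**Claim 3.**

1. With probability at least $1-n^{-2}$, the graph $G$ is admissible.
2. Let $G'$ be the subgraph of $G$ induced by the points that are FREE when GROW$(v,R)$ is called. The call marks exactly the points reachable from $v$ in $G'$ in at most $R$ steps. Its cluster consists of those reachable in fewer than $R$ steps.

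**Proof.** No far pair is an edge, so (1) follows from Lemma 2(2) by a union bound. For (2), the inner loop finds exactly the FREE neighbors of $x$ in $G$. Hence GROW is breadth first search in $G'$, stopped at depth $R$. ■

In particular, with $R=\infty$ the clusters are the components of $G$, and the parent pointers form a spanning tree of each.

**Analysis.**

**Claim 4.** For any choice of radii, a phase takes time $O(nL+dn+dW)$. The expectation of this bound is $O(dn^{2-\epsilon/10}\log n)$.

**Proof.** Keep the FREE points of each sample in a doubly linked list, and record in an $n\times L$ array the samples that contain each point and its place in each list. Setting this up costs $O(nL)$. Each point is marked once and leaves the queue once. Deleting it from its lists and finding its samples cost $O(L)$.

The remaining work is $O(d)$ per distance test. A successful test marks a point, so there are at most $n$ of these. A failed test examines a far pair $x,y$ in a sample $S_j$. The triple $(j,x,y)$ is never examined again, since $x$ leaves the queue only once. So at most $W$ tests fail. The expectation follows from Lemma 2. ■

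Lemma 2(1) and Claims 3 and 4 give the first result.

**Theorem 5.** For $\Delta>0$ and $0<\epsilon\le1$, the algorithm runs in expected time $O(dn^{2-\epsilon/10}\log n)$. With probability at least $1-n^{-2}$ it outputs the components of an admissible graph, with a spanning tree of each.

## 4 Sparse Partitions

Let $B(x,r)$ be the closed ball of radius $r$ about $x$. As defined in [7], a *sparse partition* with parameter $r>0$ is a family of subsets of $P$, called clusters, with three properties.

1. Every cluster has Euclidean diameter $O(r\log n)$.
2. For each $x\in P$, some cluster contains $P\cap B(x,r)$.
3. The clusters fall into $O(\log n)$ classes, and any two clusters of one class are at distance greater than $r$.

**The algorithm.** Draw the samples with $\Delta=r$ and $\epsilon=1$, and run $m=\lceil24\ln n\rceil$ phases. Give each call of GROW an independent radius with $\Pr[R\ge i]=2^{-i}$ for $i=0,1,2,\dots$. The nonempty clusters of each phase form one class.

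**Correctness.** Fix the samples, and hence $G$. Let $N(x)$ consist of $x$ and its neighbors in $G$.

**Claim 6.** The clusters of a phase are disjoint, and no edge of $G$ joins two of them.

**Proof.** When a call ends, all points of its cluster and all their neighbors are USED. None of them can enter a later cluster of the phase. ■

**Claim 7.** For each $x\in P$, a phase produces a cluster containing $N(x)$ with probability at least $1/8$.

**Proof.** Condition on the history before a call GROW$(v,R)$ at whose start all of $N(x)$ is FREE. Let $i$ be the distance from $v$ to $N(x)$ in the graph $G'$ of Claim 3. The call marks a point of $N(x)$ exactly when $i$ is finite and $R\ge i$. Any two points of $N(x)$ are within two steps in $G'$, through $x$, so the cluster contains $N(x)$ whenever $R\ge i+3$. Now
$$\Pr[R\ge i+3\mid R\ge i]=1/8.$$
Thus, given that this call is the first to mark a point of $N(x)$, its cluster contains $N(x)$ with probability at least $1/8$. Exactly one call of the phase is the first, so the claim follows. ■

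**Theorem 8.** The algorithm runs in expected time $O(dn^{1.9}\log^2n)$, and outputs a sparse partition with parameter $r$ with probability $1-O(n^{-2})$.

**Proof.** Except with probability $n^{-2}$, the graph $G$ is admissible. Assume that it is. Then Claim 6 gives property 3, and $P\cap B(x,r)\subseteq N(x)$ for all $x$. The phases are independent given the samples, so by Claim 7, property 2 fails with probability at most $n(7/8)^m\le n^{-2}$.

There are at most $mn$ calls, so all radii are below $5\log_2n$ except with probability $mn\cdot n^{-5}=O(n^{-2})$. Edges of $G$ have length at most $2r$, so every cluster then has diameter at most $20r\log_2n$. This is property 1.

The time bound follows from Lemma 2(1) and from Claim 4, applied to each of the $m$ phases. ■

## 5 Computing an approximate MST

Let $M$ be the length of a minimum spanning tree of $P$, and put $\eta=\epsilon/5$.

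**The algorithm.** Choose any $x_0\in P$ and compute $D=\max_{x\in P}\|x-x_0\|$. Then $D\le M$, and all distances in $P$ are at most $2D$. For
$$\Delta_i=(1+\eta)^i\,\eta D/n,\qquad i=0,1,2,\dots,$$
up to the first value that is at least $2D$, run the algorithm of Section 3 with parameters $\Delta_i$ and $\eta$. Let $H$ be the union of all the spanning trees returned. Output the result of Kruskal's algorithm on $H$.

**Correctness.** Let $e_1,\dots,e_{n-1}$ be the edges of a minimum spanning tree of $P$, with lengths $a_1\le\dots\le a_{n-1}$. Put
$$b_j=(1+\eta)^2a_j+(1+\eta)\,\eta D/n.$$

**Claim 9.** With probability at least $1-n^{-3}$, for every $j$ the ends of $e_j$ are joined in $H$ by a path whose edges have length at most $b_j$.

**Proof.** Take the least $\Delta_i\ge a_j$. It satisfies $\Delta_i\le(1+\eta)a_j+\eta D/n$. By Lemma 2(2), $e_j$ is an edge of the graph $G$ of that run except with probability $n^{-4}$. Its ends then lie in one of the returned trees, whose edges have length at most $(1+\eta)\Delta_i\le b_j$. Take a union bound over $j$. ■

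**Theorem 10.** For each fixed $0<\epsilon\le1$, the algorithm runs in expected time $O(dn^{2-\epsilon/50}\log^2n)$. With probability at least $1-n^{-3}$ it outputs a spanning tree of length at most $(1+\epsilon)M$.

**Proof.** Assume the event of Claim 9. Since the $b_j$ are nondecreasing, the edges of $H$ of length at most $b_j$ connect the ends of each of $e_1,\dots,e_j$. They therefore leave at most $n-j$ components. Hence Kruskal's algorithm accepts at least $j$ edges of length at most $b_j$. The output is thus a spanning tree, of length at most
$$\sum_j b_j\le(1+\eta)(1+2\eta)M\le(1+5\eta)M=(1+\epsilon)M.$$

There are $O(\eta^{-1}\log(n/\eta))=O(\log n)$ runs. Each takes expected time $O(dn^{2-\eta/10}\log n)$ and contributes fewer than $n$ edges to $H$, so Kruskal's algorithm adds only $O(n\log^2n)$ time. ■

Approximate MST-clustering is obtained, as in [7], by deleting the edges of this tree that exceed the given threshold. This completes the proof for all three rules.

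**Remarks.** The time bounds above are expectations, as is the analysis in [7]. To obtain worst case bounds, abandon a run that exceeds twice its bound and start afresh, at most $\lceil3\log_2n\rceil$ times. By Markov's inequality, this multiplies the running time and the bound on the failure probability by $O(\log n)$.

The proof also covers the $L_1$ norm, and hence the Hamming cube. Give $g$ independent Cauchy coordinates of scale $\ln(3/2)/\Delta$, so that $\mathrm{E}\cos\langle g,x-y\rangle=(2/3)^{\|x-y\|_1/\Delta}$. Since $(2/3)^\epsilon\le1-\epsilon/3$, the bounds of Lemma 1 hold with $\epsilon/12$ in place of $\epsilon/8$. No other step depends on the norm, so each saving in the exponent is multiplied by $2/3$.

## References

[1] J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. In *Proc. of 57th FOCS*, 2016.

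[2] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *Proc. of 47th FOCS*, pp. 459–468, 2006.

[3] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. of 31st FOCS*, pp. 503–513, 1990.

[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. of 37th FOCS*, 1996.

[5] G. Bathie and G. Lagarde. A $(1+\epsilon)$-approximation for ultrametric embedding in subquadratic time. arXiv:2503.13409, 2025.

[6] A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. In *Proc. of 27th SODA*, 2016.

[7] A. Borodin, R. Ostrovsky, and Y. Rabani. Subquadratic approximation algorithms for clustering problems in high dimensional spaces. Full version, December 2002. Extended abstract in *Proc. of 31st STOC*, 1999.

[8] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In *Proc. of 28th SODA*, 2017. arXiv:1605.02687.

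[9] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In *Proc. of 20th SoCG*, 2004.

[10] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8:321–350, 2012.

[11] R. Krauthgamer, A. Petruschka, and N. Petruschka. Fast metric decompositions in high dimension. arXiv:2608.22488, 2026.

[12] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30(2):457–474, 2000.

[13] N. Linial and M. Saks. Decomposing graphs into regions of small diameter. In *Proc. of 2nd SODA*, 1991.

[14] M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In *Advances in Neural Information Processing Systems 22*, pp. 1509–1517, 2009.

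[15] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems 20*, 2007.
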